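# A One-Inequality Proof of the Rolling Horizon Bounds for Risk-Averse Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bounds of Della Vecchia, Di Marco and Jean-Marie for approximate rolling horizon policies in discounted risk-averse Markov decision processes. Costs are bounded, and the one-step risk mapping is normalized, monotone and commutes with the addition of constants. Policies are deterministic, or randomized provided that randomization does not lower the finite-horizon values.

The proof is a single scalar recursion, obtained from the definition of the cost of a policy. It needs no fixed point theorem, optimality equation or optimal policy. It gives the general bound and its improvement for nonnegative costs together, in a stronger form that is attained for every horizon.

## 1 Introduction

A controller watches a random system in discrete time. At each stage it selects an action and pays a cost, and it ranks policies by a discounted dynamic risk measure in the sense of Ruszczyński [11]. The infinite-horizon problem is often too hard to solve. A common remedy is to plan $N$ stages ahead, carry out the first decision, and plan again. This is the Rolling Horizon (RH) procedure. In its approximate version (ARH), the value of the last $N-1$ stages is known only up to an error $\varepsilon$.

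Let the costs be bounded by $M$ and the discount factor be $\alpha\in(0,1)$. The main theorem of Della Vecchia, Di Marco and Jean-Marie [1, Theorem 3.3] says that the ARH policy loses at most

$$\frac{2M\alpha^N}{1-\alpha}+\frac{2\alpha\varepsilon}{1-\alpha}.$$

It also says that $2M$ may be replaced by $M$ if the optimal one-stage cost is nonnegative. The proof in [1] rests on the fixed point theory of [11], the convergence rate of value iteration and a telescoping lemma, and it treats the nonnegative case separately.

The purpose of this note is to obtain both bounds from one inequality, (6) below. We compare finite-horizon costs, so that no fixed point has to be constructed or identified. We measure differences by the signed quantity $\sup(u-v)$, so that no sign information is lost. The argument is self-contained and uses only Assumption 1 below. It is written for deterministic policies, and Remark 3.2 extends it to randomized ones under a condition that cannot be dropped.

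Section 2 sets up the model, and Section 3 proves the bounds. Section 4 applies the same kind of recursion to perturbed models. Section 5 gives an example with equality, and Section 6 concludes. Before that, we review the closest earlier arguments.

Risk-neutral RH bounds are due to Hernández-Lerma and Lasserre [6], and the approximate procedure to Chang and Marcus [4]. Two classical estimates with short proofs apply to a policy that is greedy for a function $J$. Substituting the hypotheses of the theorem into either one gives a weaker result.

- The bound $2\alpha\|J-J^*\|/(1-\alpha)$ appears in [13] and [2, Section 2.2], and for recursive risk measures in [8]. It gives $2M\alpha^N/(1-\alpha)^2$ as the first term.
- The bound $\alpha\,\mathrm{sp}(TJ-J)/(1-\alpha)$, where $T$ is the dynamic programming operator and $\mathrm{sp}=\sup-\inf$, goes back to MacQueen [7] and Porteus [9]; see [10, Section 6.6]. It suffices when $\varepsilon=0$, but it multiplies the second term by $1+\alpha$.

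Closest to our argument is the sup-norm proof of [1, Theorem 3.4], from which we take the idea of comparing both costs with the $N$-stage value. That proof uses the fixed point theory. It leads to the general bound (see [1, Remark 3.1]), and the nonnegative case needs a further step.

Our tools are classical. Inequality (2) below is Blackwell's condition [3], and the signed supremum is standard for monotone maps that commute with constants [5]. What we contribute is their combination in Lemma 3.1.

## 2 Preliminaries and Notations

### 2.1 Markov Decision Processes

The model has a Borel state space $S$, nonempty action sets $A_s$, transition laws $Q^a(\cdot|s)$, costs $r^a(s,s')$ and a discount factor $\alpha$.

A policy $\pi$ assigns an admissible action to each finite history. It is stationary if the action is a function $f(s)$ of the current state. If $\pi$ starts from $s$ with action $a$, its *continuation* $\pi'$ is the policy $\pi'(h)=\pi(s,a,h)$.

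For bounded real functions $u,v$ on $S$, let $\|u\|=\sup|u|$ and

$$d(u,v)=\sup_{s\in S}\,\bigl(u(s)-v(s)\bigr).$$

This number may be negative, and it is not symmetric. It satisfies

$$d(u,w)\le d(u,v)+d(v,w),\qquad d(u,v)+d(v,u)=\mathrm{sp}(u-v). \tag{1}$$

### 2.2 Markov Risk Measures in the MDP

The risk of a function $u$ of the next state is $\sigma(u,s,Q)$, where $s$ is the current state and $Q$ the transition law.

**Assumption 1.**

(a) $0<\alpha<1$ and $|r|\le M$.

(b) $\sigma(0,s,Q)=0$, and $\sigma(u,s,Q)\le\sigma(v,s,Q)+c$ whenever $u\le v+c$ with $c\in\mathbb R$.

In [1], $\sigma$ is a supremum of expectations, so (b) holds. The compactness and continuity hypotheses of [1] will not be needed.

If $\sigma$ is given only on bounded Borel functions, we extend it to all bounded functions by taking its infimum over bounded Borel majorants. This preserves (b) and changes nothing on Borel functions, so no measurability question arises.

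Put $H(s,a,u)=\sigma\bigl(r^a(s,\cdot)+\alpha u,\ s,\ Q^a(\cdot|s)\bigr)$. Assumption 1 gives $|H(s,a,0)|\le M$. Since $\alpha u\le\alpha v+\alpha\,d(u,v)$, it also gives

$$H(s,a,u)\le H(s,a,v)+\alpha\,d(u,v). \tag{2}$$

The dynamic programming operators are

$$(T^fu)(s)=H(s,f(s),u),\qquad (Tu)(s)=\inf_{a\in A_s}H(s,a,u).$$

Taking $a=f(s)$, or the infimum over $a$, in (2) yields

$$d(T^fu,T^fv)\le\alpha\,d(u,v),\qquad d(Tu,Tv)\le\alpha\,d(u,v). \tag{3}$$

The nested $n$-stage risk of a policy $\pi$ is defined by

$$J^\pi_0=0,\qquad J^\pi_{n+1}(s)=H(s,a,J^{\pi'}_n),\quad\text{where } a=\pi(s).$$

In particular $J^f_{n+1}=T^fJ^f_n$. As in [1], we set

$$J^*_0=0,\qquad J^*_{n+1}=TJ^*_n,\qquad J^\pi=\lim_{n\to\infty}J^\pi_n,\qquad J^*=\inf_\pi J^\pi .$$

Induction on $n$ with (2), for all policies at once, gives

$$\|J^\pi_{n+1}-J^\pi_n\|\le M\alpha^n,\qquad J^*_n\le J^\pi_n. \tag{4}$$

Indeed, each stage multiplies the first bound by $\alpha$, and $J^\pi_{n+1}(s)\ge H(s,a,J^*_n)\ge J^*_{n+1}(s)$. The first inequality shows that the limit $J^\pi$ exists.

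## 3 Rolling Horizon Approximation Procedures

Throughout, $N\ge1$. Theorems 3.1–3.4 are numbered like their counterparts in [1].

### 3.1 The Rolling Horizon Procedure

In each state, the RH controller uses the first action of an optimal $N$-stage plan. It therefore follows a stationary policy $f$ with $T^fJ^*_{N-1}=TJ^*_{N-1}$. Let $U_N=J^f$ be the cost of any such policy.

**Theorem 3.1.** *Under Assumption 1, $0\le U_N-J^*\le 2M\alpha^N/(1-\alpha)$. If $J^*_1\ge0$, the factor 2 can be removed.*

**Theorem 3.2.** *Under Assumption 1, if $\|J^*_N-J^*_{N-1}\|\le\varepsilon$, then $\|U_N-J^*\|\le2\alpha\varepsilon/(1-\alpha)$.*

*Proof.* Both are the case $J=J^*_{N-1}$ of Theorems 3.3 and 3.4 below. ∎

### 3.2 An Approximate Rolling Horizon Procedure

The ARH controller replaces $J^*_{N-1}$ by an approximation $J$ and follows a stationary policy $f$ with $T^fJ=TJ$. We first bound its loss in terms of an arbitrary reference function $v$.

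**Lemma 3.1.** *Let Assumption 1 hold. Let $J$ and $v$ be bounded, and let $f$ be a stationary policy with $T^fJ=TJ$. Then*

$$0\le J^f-J^*\le\frac{\alpha K}{1-\alpha},\qquad K:=\mathrm{sp}(Tv-v)+\mathrm{sp}(J-v). \tag{5}$$

*Proof.* Let $D_n=d(J^f_n,Tv)+d(Tv,J^*_n)$. Then

$$
\begin{aligned}
D_{n+1}&\le d(T^fJ^f_n,\,T^fJ)+d(TJ,\,Tv)+d(Tv,\,TJ^*_n)\\
&\le\alpha\,\bigl[\,d(J^f_n,J)+d(J,v)+d(v,J^*_n)\,\bigr]\\
&\le\alpha\,(D_n+K).
\end{aligned} \tag{6}
$$

The first line is the triangle inequality through the point $T^fJ=TJ$. The second is (3). The third follows from (1), in the form

$$d(J^f_n,J)\le d(J^f_n,Tv)+d(Tv,v)+d(v,J),\qquad d(v,J^*_n)\le d(v,Tv)+d(Tv,J^*_n).$$

By (4), (1) and (6), every policy $\pi$ satisfies

$$J^f_n-J^\pi_n\ \le\ J^f_n-J^*_n\ \le\ D_n\ \le\ \alpha^nD_0+\frac{\alpha K}{1-\alpha}.$$

Let $n\to\infty$ and take the supremum over $\pi$. The lower bound in (5) is the definition of $J^*$. ∎

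**Theorem 3.3 (main theorem).** *Let Assumption 1 hold. Let $\|J-J^*_{N-1}\|\le\varepsilon$, and let $f$ be a stationary policy with $T^fJ=TJ$. Then*

$$0\le J^f-J^*\le\frac{\alpha^N\,\mathrm{sp}(J^*_1)+2\alpha\varepsilon}{1-\alpha}. \tag{7}$$

*In particular,*

$$\|J^f-J^*\|\le\frac{2M\alpha^N}{1-\alpha}+\frac{2\alpha\varepsilon}{1-\alpha},$$

*and, if $J^*_1\ge0$,*

$$\|J^f-J^*\|\le\frac{M\alpha^N}{1-\alpha}+\frac{2\alpha\varepsilon}{1-\alpha}.$$

*Proof.* Take $v=J^*_{N-1}$ in Lemma 3.1. Then $\mathrm{sp}(J-v)\le2\varepsilon$. By (1) and (3), $\mathrm{sp}(Tu-Tw)\le\alpha\,\mathrm{sp}(u-w)$ for all bounded $u,w$, so

$$\mathrm{sp}(Tv-v)=\mathrm{sp}\bigl(T^{N-1}J^*_1-T^{N-1}0\bigr)\le\alpha^{N-1}\mathrm{sp}(J^*_1).$$

This proves (7). Finally, $J^*_1$ takes its values in $[-M,M]$, and in $[0,M]$ if it is nonnegative. ∎

**Theorem 3.4.** *Let Assumption 1 hold. If $\|J^*_N-J^*_{N-1}\|\le\varepsilon_1$, $\|J-J^*_{N-1}\|\le\varepsilon_2$ and $T^fJ=TJ$, then*

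$$\|J^f-J^*\|\le\frac{2\alpha(\varepsilon_1+\varepsilon_2)}{1-\alpha}.$$

*Proof.* With $v=J^*_{N-1}$ in Lemma 3.1, $K\le2\varepsilon_1+2\varepsilon_2$. ∎

**Remark 3.1.** Each classical estimate of the introduction corresponds to making one term of $K$ vanish. The choice $v=J$ gives the MacQueen–Porteus bound. The choice $v=J^*$ gives the other one, once $TJ^*=J^*$ is known. The rolling horizon constants come from the intermediate choice $v=J^*_{N-1}$, for which both terms are controlled directly.

**Remark 3.2 (randomized policies).** In [1], a randomized decision is evaluated by inserting the averaged cost and the averaged transition law into $H$. Inequality (2) holds for such decisions by the same argument, so $f$ may be randomized in (6).

The only fact used about competing policies is $J^*_n\le J^\pi_n$. The results of this section therefore hold for randomized policies whenever the $J^*_n$ remain the optimal finite-horizon values, which is how [1] uses them. The inequality is automatic if $T$ also minimizes over distributions, since these can then be regarded as actions.

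Some such condition is necessary for the statement itself. Take $S=A_s=\{1,2\}$ and let $\sigma$ be the expectation. Let action $a$ lead surely to state $a$, with $r^a(s,z)=0$ for $z=a$ and $r^a(s,z)=-1$ otherwise. Every deterministic policy costs $0$ and is an RH policy if stationary. Averaging costs and transitions separately, however, assigns the cost $-1/(2(1-\alpha))$ to the uniform mixture. The gap does not decrease with $N$.

## 4 Structural Approximations

For completeness, we also derive the perturbation estimate of [1, Theorem 4.2] without fixed points. The decomposition is the one used there, with three of its four terms merged.

Consider a second model with the same states, actions and $\sigma$, and with data $\hat Q,\hat r,\hat\alpha,\hat M$. Its costs are written $\hat J$. For a set $E$ of admissible state-action pairs, put

$$\eta_r=\sup_{(s,a)\in E}\|r^a(s,\cdot)-\hat r^a(s,\cdot)\|,$$

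$$\eta_Q=\sup_{(s,a)\in E}\ \sup_{\|u\|\le1}\bigl|\sigma(u,s,Q^a(\cdot|s))-\sigma(u,s,\hat Q^a(\cdot|s))\bigr|.$$

Restricting to Borel $u$ does not change $\eta_Q$, because Borel majorants can be truncated at 1.

**Theorem 4.1.** *Let both models satisfy Assumption 1, and let $\sigma$ be positively homogeneous in its first argument, as in [1]. Every policy $\pi$ that prescribes only pairs in $E$ satisfies*

$$\|J^\pi-\hat J^\pi\|\le\frac{C}{1-\alpha},\qquad C:=\eta_r+\frac{M\eta_Q}{1-\alpha}+\frac{\hat M\,|\alpha-\hat\alpha|}{1-\hat\alpha}.$$

*If $E$ contains all admissible pairs, the same bound holds for $\|J^*-\hat J^*\|$.*

*Proof.* Let $e_n$ be the supremum of $\|J^\pi_n-\hat J^\pi_n\|$ over these policies. Fix such a $\pi$ and a state $s$, let $a=\pi(s)$, and set

$$u=r^a(s,\cdot)+\alpha J^{\pi'}_n,\qquad \hat u=\hat r^a(s,\cdot)+\hat\alpha\hat J^{\pi'}_n.$$

By (4), $\|u\|\le M/(1-\alpha)$ and $\|\hat J^{\pi'}_n\|\le\hat M/(1-\hat\alpha)$. Replace first $Q$ by $\hat Q$, using homogeneity, and then $u$ by $\hat u$, using Assumption 1(b). This gives

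$$|J^\pi_{n+1}(s)-\hat J^\pi_{n+1}(s)|\le\eta_Q\|u\|+\|u-\hat u\|\le C+\alpha e_n .$$

Since $e_0=0$, we get $e_n\le C/(1-\alpha)$. Let $n\to\infty$. For the last claim, take infima over $\pi$. ∎

Taking for $E$ the graph of a stationary policy gives the estimate of [1] for that policy. Distributions can again be regarded as actions.

## 5 Example

We show that (7) can be an equality for all $N\ge1$, $\alpha\in(0,1)$ and $\varepsilon\ge0$. The construction adapts the deterministic chain in [12, Proposition 1].

Let $\sigma$ be the expectation, fix real numbers $\ell\le h$, and take states $x,y_0,\dots,y_{N-1}$.

- The state $y_0$ is absorbing and costs $\ell$ per stage.
- For $k\ge1$, the system moves from $y_k$ to $y_{k-1}$ at cost $h$.
- At $x$, the controller either *leaves* for $y_{N-1}$ at cost $h$, or *stays* at cost $h+2\alpha\varepsilon$.

Leaving at once minimizes the cost of every stage. Hence $\mathrm{sp}(J^*_1)=h-\ell$ and

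$$J^*_{N-1}(x)=J^*_{N-1}(y_{N-1})=:c,\qquad J^*(x)=\frac{h-\alpha^N(h-\ell)}{1-\alpha}.$$

Let $J$ equal $J^*_{N-1}-\varepsilon$ at $x$ and $J^*_{N-1}+\varepsilon$ elsewhere. Both actions at $x$ then give $H(x,a,J)=h+\alpha c+\alpha\varepsilon$. So the policy $f$ that stays satisfies $T^fJ=TJ$, and

$$J^f(x)-J^*(x)=\frac{\alpha^N(h-\ell)+2\alpha\varepsilon}{1-\alpha}.$$

For $\varepsilon=0$, the choices $(\ell,h)=(-M,M)$ and $(\ell,h)=(0,M)$ attain the two bounds of Theorem 3.1.

## 6 Concluding Remarks

Under Assumption 1, the four rolling horizon theorems of [1] follow from the recursion $D_{n+1}\le\alpha(D_n+K)$. The horizon term is governed by the span of the optimal one-stage cost. The constants $2M$ and $M$ are two upper bounds on this span, which is why the nonnegative case needs no argument of its own.

By Section 5, the bound (7) cannot be improved in terms of $\alpha$, $N$, $\varepsilon$ and $\mathrm{sp}(J^*_1)$ alone. A better estimate must use further information about the model.
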